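# Quickest Flows Over Time Without Overtaking

Claude

*Autonomous unpublished manuscript*

## Abstract

Multicommodity flows over time can be computed exactly in time-expanded networks, and Fleischer and Skutella turned this into a fully polynomial time approximation scheme. Both methods let moving flow overtake waiting flow. We study the continuous time problem in which every queue obeys the first-in-first-out (FIFO) rule, as is customary in traffic models.

Firstly, it is undecidable whether given demands can be routed within a given time horizon. This holds for two commodities in an acyclic network with transit times 0 and 1 and time horizon 2. Secondly, suppose that nonempty queues must discharge at full capacity. Then the quickest multicommodity flow problem with bounded, commodity-dependent cost is NP-hard to approximate within $2-\varepsilon$, so the $(2+\varepsilon)$-approximation of Fleischer and Skutella is best possible. Thirdly, if queues may hold flow back, we achieve the ratio $2\sqrt2-1+\varepsilon$ in polynomial time, and we show that any ratio below $4-2\sqrt2$ is NP-hard to achieve.

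## 1 Introduction

A flow over time describes how goods or vehicles move through a network whose arcs have capacities and transit times. When several commodities compete for the arcs, a quickest solution usually makes some flow wait on its way. The standard model places no restriction on the order in which waiting flow moves on. Its optimal solutions may park one commodity at a node while another one drives past.

Roads and pipelines do not work like this. Flow that waits in front of a bottleneck blocks whatever comes behind it. Traffic models therefore require queues to obey the FIFO rule. Optimizing under this rule has long been regarded as difficult, because the feasible set is not convex. We show that the exact problem admits no algorithm at all, and we study how well it can be approximated.

### 1.1 Results from the Literature

**Time-expanded networks.** Ford and Fulkerson [7] introduced flows over time. For integral transit times and an integral time horizon $T$, the multicommodity problem with unrestricted storage is a linear program on $T$ copies of the network, also in continuous time [6, Lemma 4.1]. Hall, Hippler, and Skutella [10] prove that it is weakly NP-hard. For the hardness of single commodity problems with costs, see Klinz and Woeginger [14] and, for fixed graphs, Kamiyama [13]. Fleischer and Skutella [6] condense the time-expanded network and obtain a fully polynomial time approximation scheme (FPTAS) for quickest multicommodity flows with bounded cost.

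**Storage.** A single commodity never needs to wait at an intermediate node [6, 11], so the FIFO rule is irrelevant for it. For several commodities, Fleischer and Skutella give a $(2+\varepsilon)$-approximation algorithm whose solutions do not wait. Groß and Skutella [9] use a directed cycle to show that forbidding storage can indeed cost a factor of 2. To our knowledge, no ratio below 2 was known for FIFO storage.

**FIFO queues.** The optimization of time-dependent traffic goes back to Merchant and Nemhauser [17]. Carey [2] shows that the FIFO rule makes the problem nonconvex when there are several destinations. Discrete time versions are solved by branch and bound; see Long and Szeto [16]. This literature distinguishes two regimes. In the first, a controller may hold traffic back. In the second, a nonempty queue always discharges at full capacity. The latter is the deterministic queuing model of Vickrey [19], on which Koch and Skutella [15] base their Nash flows over time.

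**Undecidability.** Gamarnik and Katz [8] prove that stability of certain multiclass queueing networks is undecidable. This concerns discrete jobs over an infinite time horizon. We know of no earlier undecidability result for fractional flows with a finite time horizon.

### 1.2 Contributions of this Paper

We speak of *FIFO flows* in the first regime and of *work-conserving flows* in the second. Every work-conserving flow is a FIFO flow. Time is continuous, and all approximation ratios refer to the time horizon.

**No exact algorithm.** In Section 3 we prove that, in both regimes, it is undecidable whether two commodities can be routed within time 2. The networks are acyclic and have transit times 0 and 1. Without the FIFO rule, these instances are linear programs on two time layers. With it, no computable discretization of time and no computable mixed-integer formulation is exact.

The reason is that a queue which is fed at twice its capacity reproduces its input at half the speed. A network can thus compare a flow rate at time $\theta$ with a flow rate at time $2\theta$, and so enforce conditions on infinitely many time scales at once.

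**A tight threshold for work-conserving flows.** In Section 4 we consider work-conserving flows with bounded cost, where costs may depend on the commodity as in [6]. We show that every ratio below 2 is NP-hard to achieve. This matches the algorithm of Fleischer and Skutella.

**Holding flow back helps.** In Section 5 we turn any flow over time with storage into a FIFO flow that takes at most $2\sqrt2-1<1.83$ times as long. The only control needed is one time-dependent speed limit for the whole network. We also show that every ratio below $4-2\sqrt2>1.17$ is NP-hard to achieve in both regimes, already for two commodities (one with several sinks) and no costs. We do not close the gap between these two constants.

## 2 Preliminaries

A network $\mathcal N=(V,A)$ has rational capacities $u_e>0$ and transit times $\tau_e\ge0$. Transit times can be made integral by rescaling time. Each commodity has sources with supplies and sinks with demands. As in [6], sources have no incoming arcs and sinks have no outgoing arcs.

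### 2.1 Flows Over Time with Queues

Each arc $e$ has a queue at its tail. Commodity $i$ joins this queue at rate $f^+_{e,i}(\theta)$ and moves from the queue into the arc at rate $f_{e,i}(\theta)$. In the latter case we say that it *passes* $e$ at time $\theta$; it reaches the head at time $\theta+\tau_e$. Rates are nonnegative integrable functions that vanish for $\theta<0$, and statements about them hold almost everywhere. Their integrals from $0$ to $\theta$ are $F^+_{e,i}(\theta)$ and $F_{e,i}(\theta)$. Dropping the index $i$ means summing over the commodities.

A flow with time horizon $T$ has to meet the following conditions.

- The capacities are obeyed: $f_e(\theta)\le u_e$.
- At every node $v$ that is not a terminal of commodity $i$,
$$\sum_{e\in\delta^+(v)}f^+_{e,i}(\theta)=\sum_{e\in\delta^-(v)}f_{e,i}(\theta-\tau_e).$$
- Each source emits exactly its supply, at times of our choice, and each sink has received its demand by time $T$.

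It is a *FIFO flow* if, for every arc $e$ and every time $\xi$, there is a time $\theta\le\xi$ with
$$F_{e,i}(\xi)=F^+_{e,i}(\theta)\qquad\text{for all commodities } i. \tag{1}$$
Since the functions $F^+_{e,i}$ are nondecreasing, this has the following consequence.

**Observation 2.1.** *In a FIFO flow, $F_{e,i}(\xi)>F^+_{e,i}(\theta)$ for one commodity $i$ implies $F_{e,j}(\xi)\ge F^+_{e,j}(\theta)$ for all commodities $j$.*

A FIFO flow is *work-conserving* if $f_e(\theta)=u_e$ whenever $F^+_e(\theta)>F_e(\theta)$. Equivalently,
$$F_e(\xi)=\min_{0\le\theta\le\xi}\bigl(F^+_e(\theta)+u_e(\xi-\theta)\bigr). \tag{2}$$
In this case the *waiting time* at $e$ is $w_e(\theta):=(F^+_e(\theta)-F_e(\theta))/u_e$. Flow that joins the queue at time $\theta$ passes $e$ at time $\theta+w_e(\theta)$, which is nondecreasing in $\theta$.

In our constructions, an arc is called *wide* if its capacity is large enough to be irrelevant. Transit times are zero unless stated otherwise.

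### 2.2 Quickest Flows

There may be cost coefficients $c_{e,i}\ge0$ and a budget that bounds $\sum_{e,i}c_{e,i}F_{e,i}(T)$. Let $T^*$ be the optimal time horizon with unrestricted storage at the nodes. Let $T_F$ and $T_W$ be the optimal time horizons of FIFO flows and of work-conserving flows.

The values $T_F$ and $T_W$ are attained. Indeed, flow can wait in its source rather than in the queue of its first arc, and then all rates are at most $\sum_e u_e$. By the Arzelà–Ascoli theorem, the cumulative functions of a minimizing sequence converge uniformly along a subsequence. All constraints, including (1) and (2), pass to the limit.

We use the following results of Fleischer and Skutella.

**Theorem 2.2** ([6, Section 3.2 and Theorem 4.10]). *Consider a feasible multicommodity instance with bounded cost, and let $\varepsilon>0$.*

*(a) There is a solution without intermediate storage and with time horizon $2T^*$. One with time horizon $(2+\varepsilon)T^*$ can be computed in polynomial time.*

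*(b) A solution with storage and with time horizon $(1+\varepsilon)T^*$ can be computed in time polynomial in the input size and $1/\varepsilon$, together with a decomposition into polynomially many flows on paths with waiting.*

A flow without storage has empty queues and is thus work-conserving. Hence
$$T^*\le T_F\le T_W\le 2T^*.$$

## 3 Undecidability

In this section the time horizon is 2. In Section 3.1 we introduce systems of functional inequalities whose solvability is undecidable. We describe a network for such a system in Section 3.2, analyze it in Section 3.3, and complete the reduction in Section 3.4.

### 3.1 Signal Systems

A *signal* is a measurable function $x:[0,2)\to[0,1]$. For functions on $[0,2)$, define the *squeeze* $S$ and the *delay* $D$ by
$$(Sx)(\theta):=\begin{cases}x(2\theta)&\theta<1,\\0&\theta\ge1,\end{cases}\qquad\qquad (Dx)(\theta):=\begin{cases}0&\theta<1,\\x(\theta-1)&\theta\ge1.\end{cases}$$
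A *signal system* consists of finitely many unknown signals and finitely many constraints. A constraint is $x=Sy$, or $x=Dy$, or an inequality $\sum_j a_jx_j(\theta)\le b$ with rational coefficients. All constraints are required for almost all $\theta\in[0,2)$.

We reduce from the emptiness problem for probabilistic automata.

**Theorem 3.1** (Paz [18]; see Blondel and Canterini [1] for two letters). *The following problem is undecidable. Given rational column-stochastic $n\times n$ matrices $M_0,M_1$, a rational probability vector $\pi$, a vector $a\in\{0,1\}^n$, and a rational $\lambda$, is there a binary word $w=w_1\dots w_k$ with $a^\top M_{w_1}\cdots M_{w_k}\pi>\lambda$?*

Self-similar functions are known to encode matrix products; see Daubechies and Lagarias [3]. The next proof uses this idea.

**Lemma 3.2.** *It is undecidable whether a signal system has a solution.*

*Proof.* Let $x$ be a vector of $n$ unknown signals, and let $\mathbf 1$ be the constant signal. Consider the conditions
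$$x=M_0\,Sx+M_1\,DSSx+\pi\cdot DSD\mathbf 1,\qquad a^\top x\le\lambda .$$
With auxiliary signals for the intermediate terms, they form a signal system. The equation says that
$$x(\theta)=\begin{cases}M_0\,x(2\theta)&\theta\in[0,1),\\ M_1\,x(4\theta-4)&\theta\in[1,3/2),\\ \pi&\theta\in[3/2,2).\end{cases}$$

Let $h_0(\theta):=\theta/2$ and $h_1(\theta):=1+\theta/4$. For a word $w$, let $I_w$ be the image of $[3/2,2)$ under $h_{w_1}\circ\dots\circ h_{w_k}$. These intervals are pairwise disjoint, and their total length is $\frac12\sum_{k\ge0}(3/4)^k=2$.

By induction on $k$, the equation forces $x=M_{w_1}\cdots M_{w_k}\pi$ on $I_w$. Conversely, this formula defines a solution of the equation with entries in $[0,1]$. So the system is solvable if and only if no word exceeds the threshold $\lambda$. ∎

### 3.2 The Gadgets

There is a *red* commodity from $s_1$ to $t_1$ and a *blue* commodity from $s_2$ to $t_2$. Signals are represented by red flow on certain paths, called *tracks*. Initially, each track is a single wide arc. We write $r(P)$ for the red flow rate on track $P$. Each gadget has a red and a blue *quota*, which is zero unless stated. The demand of a commodity is the sum of its quotas. Throughout, $k$ ranges over $\{0,1\}$, and each gadget has its own nodes apart from the four terminals.

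**Signal gadget.** There are arcs $(s_1,p)$ and $(q,t_1)$ of capacity 1 and two tracks $P_0,P_1$ from $p$ to $q$. The red quota is 2. The gadget is meant to enforce
$$r(P_0)+r(P_1)=1. \tag{3}$$

**Delay gadget.** There are again arcs $(s_1,p)$ and $(q,t_1)$ of capacity 1 and two routes from $p$ to $q$. Route $k$ consists of a track $P_k$, a wide arc with transit time 1, and a track $Q_k$. The red quota is 1. With $\chi$ denoting the indicator function of $[0,1)$, the gadget is meant to enforce
$$r(P_0)+r(P_1)=\chi,\qquad r(Q_k)=D\,r(P_k). \tag{4}$$

**Squeeze gadget.** This gadget has four parts.

- *Input.* There are an arc $(s_1,p)$ of capacity 2 and tracks $P_k$ from $p$ to $a_k$. Two arcs lead from $s_2$ to $p'$: one has capacity 2, and the other is wide and has transit time 1. There are wide arcs $(p',a_k)$.
- *Core.* There are arcs $E_k=(a_k,v_k)$ of capacity 2 and $W_k=(v_k,w_k)$ of capacity 1.
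- *Output.* There are tracks $Q_k$ from $w_k$ to $q$, wide arcs $(w_k,q')$, and arcs $(q,t_1)$ and $(q',t_2)$ of capacity 1.
- *Drain.* Wide arcs $(v_k,z)$ and $(s_1,z)$ lead to an arc $Z=(z,z')$ of capacity 4. The arc $(z',t_1)$ has capacity 4 and transit time 1. The arc $(z',t_2)$ is wide.

Both quotas are 6. The gadget is meant to enforce
$$r(Q_0)+r(Q_1)=1,\qquad r(P_k)=2\,S\,r(Q_k). \tag{5}$$
The drain serves to fill $E_0$ and $E_1$ with blue flow during $[1,2)$. This pushes the red input into the queues of $W_0$ and $W_1$ before time 1.

**Inequality gadget.** Let $P^1,\dots,P^h$ be tracks, with repetitions allowed, and let $b<2h$ be an integer. The gadget is meant to enforce
$$r(P^1)+\dots+r(P^h)\le b. \tag{6}$$
For each $j$, we subdivide a wide arc of $P^j$ into three arcs and give the middle one capacity 2. We call it a *shared arc*. We add arcs $(s_2,c)$ and $(c',t_2)$ of capacity $\beta:=2h-b$. Wide arcs lead from $c$ to the tails of the $h$ shared arcs and from their heads to $c'$. The blue quota is $2\beta$. Letting a second commodity test the residual capacity left by the first is an idea from the static reductions of Even, Itai, and Shamir [5] and Itai [12].

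A network assembled from these gadgets is acyclic, since each node $c$ is entered only from $s_2$ and each node $c'$ is left only towards $t_2$. For the wide arcs, capacity $4+\sum\beta$ suffices.

### 3.3 Analysis of the Gadgets

**Lemma 3.3.** *Suppose that nonnegative measurable functions $r(P)$ satisfy the conditions (3)–(6) of all gadgets. Then they are the red track rates of a work-conserving flow with time horizon 2.*

*Proof.* In signal and delay gadgets, we send red flow at the given rates without waiting.

In a squeeze gadget, during $[0,1)$ we send red flow at rate $r(P_k)$ and blue flow at rate $2-r(P_k)$ through $E_k$ into the queue of $W_k$. By (5), each color has total rate 2, as the input arcs allow. Arc $W_k$ runs at its capacity throughout $[0,2)$, and flow that joins its queue at time $\theta$ passes it at time $2\theta$. So red flow passes $W_k$ at rate $r(Q_k)$ and blue flow at rate $1-r(Q_k)$. They continue to $q$ and $q'$, respectively, where each color arrives at total rate 1.

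During $[0,1)$, red flow at rate 4 takes the path $s_1,z,z',t_1$. During $[1,2)$, blue flow reaches $p'$ at rate 4 over the arc with transit time 1. It is split evenly between $E_0$ and $E_1$ and leaves through $Z$. Each color thus delivers $2+4$ units.

In an inequality gadget, the residual capacities $2-r(P^j)$ are nonnegative and sum to at least $\beta$. We split blue flow of rate $\beta$ in proportion to them.

Queues occur only at the arcs $W_k$, so the flow is work-conserving. ∎

**Lemma 3.4.** *In every FIFO flow with time horizon 2, red flow does not wait on tracks, and its rates satisfy the conditions (3)–(6) of all gadgets.*

*Proof.* We repeatedly use a *tightness principle*. Suppose that some flow can enter a part of the network at total rate at most $\gamma$, and that it leaves this part at total rate $\gamma$ throughout $[0,\xi)$. Then it enters at rate $\gamma$ throughout $[0,\xi)$, and none of it is waiting or in transit in this part at any time up to $\xi$.

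*Step 1: amounts.* We bound the amount of red flow on each arc into $t_1$. The bound is 2 in a signal gadget. It is 1 in a delay gadget, where red flow cannot reach $q$ before time 1. In a squeeze gadget it is 2 for $(q,t_1)$, and it is 4 for $(z',t_1)$, which must be passed by time 1. These bounds add up to the red demand, so all of them are attained.

In particular, $Z$ carries 4 red units and therefore at most 4 blue units. So the blue amounts on $(c',t_2)$, $(q',t_2)$, and $(z',t_2)$ are at most $2\beta$, 2, and 4. These bounds add up to the blue demand and are attained as well.

*Step 2: routes.* Integrate the flow over time and decompose both commodities into paths. In a squeeze gadget, every path ending with $(q,t_1)$, $(q',t_2)$, or $(z',t_2)$ uses $E_0$ or $E_1$. These paths carry 8 units, which is all that the two arcs can carry. Hence $E_0$ and $E_1$ are saturated at all times, and no other path uses them. In particular, exactly 2 red units pass them, and all red flow passing $E_k$ joins the queue of $W_k$.

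Every blue path through a node $p'$ uses an arc $E_k$. Hence the paths ending with arcs $(c',t_2)$ all start with arcs $(s_2,c)$. They carry $\sum2\beta$ units and thus exhaust those arcs. We call their flow the *test flow*. Apart from $s_2$ and $t_2$, the test flow shares no node with the remaining blue flow, and it reaches no node $a_k$.

*Step 3: signal and delay gadgets.* In a signal gadget, $(q,t_1)$ is saturated at all times, and the tightness principle gives the claim.

In a delay gadget, $(q,t_1)$ is saturated during $[1,2)$. For $\theta\le1$, the $\theta$ units that pass it by time $1+\theta$ must have passed the two arcs of transit time 1 by time $\theta$. At most $\theta$ units have passed $(s_1,p)$ by then. So there is no waiting on the four tracks, and the whole quota enters during $[0,1)$. This gives (4).

*Step 4: squeeze gadgets.* Before time 1, the arcs $E_0$ and $E_1$ are fed only by the two input arcs of capacity 2. By the tightness principle, red flow enters at rate 2 during $[0,1)$ and passes $E_0$ or $E_1$ without waiting. This accounts for both red units, so $r(P_0)+r(P_1)=2\chi$.

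The arcs $(q,t_1)$ and $(q',t_2)$ are saturated at all times and are fed only through $W_0$ and $W_1$. By the tightness principle, $W_0$ and $W_1$ are saturated at all times, and their flow does not wait afterwards. So $r(Q_0)+r(Q_1)=1$.

Now fix $\theta\in[0,1]$ and put
$$\alpha_k:=\int_0^\theta r(P_k),\qquad\qquad \alpha'_k:=\int_0^{2\theta}r(Q_k).$$
By time $\theta$, exactly $\alpha_k$ red units and at most $2\theta-\alpha_k$ blue units have joined the queue of $W_k$. By time $2\theta$, exactly $\alpha'_k$ red units and $2\theta-\alpha'_k$ blue units have left it.

Suppose that $\alpha'_k<\alpha_k$. Then more blue flow has left by time $2\theta$ than had joined by time $\theta$. Observation 2.1 gives $\alpha'_k\ge\alpha_k$, a contradiction. So $\alpha'_k\ge\alpha_k$ for both $k$. Since $\alpha_0+\alpha_1=2\theta=\alpha'_0+\alpha'_1$, we obtain $\alpha_k=\alpha'_k$. Differentiating with respect to $\theta$ yields (5).

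*Step 5: inequality gadgets.* The test flow enters the network at total rate at most $\sum\beta$ and leaves it at this rate at all times. By the tightness principle, it never waits, and every arc $(s_2,c)$ is saturated. So blue flow passes the shared arcs of a gadget at total rate at least $\beta$. Their capacities give $\sum_j(2-r(P^j))\ge\beta$, which is (6). ∎

### 3.4 The Reduction

**Lemma 3.5.** *From a signal system one can compute an instance with the following properties. If the system is solvable, there is a work-conserving flow with time horizon 2. In every FIFO flow with time horizon 2, the red rates on designated tracks solve the system.*

*Proof.* We first show that any rational linear inequality between track rates can be imposed. Include one extra delay gadget. By (4), the rates on its tracks $Q_0$ and $Q_1$ sum to $1-\chi$. Every track then occurs in a sum of track rates that is constant:

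- The two tracks of a signal gadget sum to 1.
- The four tracks of a delay gadget sum to 1.
- The tracks $Q_0,Q_1$ of a squeeze gadget sum to 1.
- The tracks $P_0,P_1$ of a squeeze gadget, together with $2(1-\chi)$, sum to 2.

Given an inequality, clear its denominators and add multiples of these identities until all coefficients are nonnegative. It now has the form (6). If $b\ge2h$, it holds automatically and can be omitted.

For each unknown signal $x$, take a signal gadget and identify $x$ with its rate $r(P_0)$. Impose the inequalities of the system. For each constraint $x=Sy$, take a squeeze gadget and impose $r(Q_0)=y$ and $r(P_0)=2x$. For each constraint $x=Dy$, take a delay gadget and impose $r(P_0)\le y$, $r(P_1)\le1-y$, and $r(Q_0)=x$. By (4), the first two of these conditions say that $r(P_0)=\chi y$. The claim now follows from Lemmas 3.3 and 3.4. ∎

Together with Lemma 3.2, this proves our main result.

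**Theorem 3.6.** *In the continuous time model, it is undecidable whether an instance has a FIFO flow with time horizon 2. The same holds for work-conserving flows. Both statements are true for acyclic networks with integral capacities and demands, transit times in $\{0,1\}$, and two commodities with one source and one sink each.*

The result does not depend on zero transit times. Let $\sigma$ be a topological numbering with value 0 at both sources and value $|V|$ at both sinks. Add $\sigma(w)-\sigma(v)\ge1$ to the transit time of each arc $(v,w)$, and add $|V|$ to the time horizon. This merely shifts all events at node $v$ by $\sigma(v)$. Nor does the result depend on unbounded queues, since no queue in Lemma 3.3 holds more than one unit.

The construction also shows that step functions do not suffice.

**Corollary 3.7.** *There is an instance as in Theorem 3.6 that has a work-conserving flow with time horizon 2, but no FIFO flow with time horizon 2 and piecewise constant rates.*

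*Proof.* The equation $x=\frac12(Sx+DSx+D\mathbf 1)$ is solved by $x(\theta)=\theta/2$. Its right-hand side is a contraction in $L^\infty$, so there is no other solution. Apply Lemma 3.5. ∎

## 4 The Approximation Threshold for Work-Conserving Flows

We now show that Theorem 2.2(a) cannot be improved for work-conserving flows. We start from the cycle of Groß and Skutella [9]. Suppose that all commodities must go once around a ring of length 1 and that the time horizon is less than 2. Then they are all on the ring at the same time. If the demand exceeds the volume of the ring, there must be a queue.

We lead a much thinner ring through many such rings. Their queues stall its flow, so it has a queue during a longer period. After a constant number of levels, this period exceeds the time horizon. A satisfying assignment of a given formula will let each ring avoid the queues of the others.

### 4.1 Nested Rings

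Fix a rational $0<\varepsilon\le1/2$ and a 3-CNF formula $\Phi$. Put $\rho_j:=(\varepsilon/8)^j$, $d_1:=0$, and $d_{j+1}:=2d_j+\varepsilon/2$. Let $J$ be the first index with $d_J\ge1$. A *gate* is an arc of transit time zero with its own two end nodes.

We define networks $G_1,\dots,G_J$ recursively. The network $G_j$ has one *ring* of level $j$ for each clause of $\Phi$. A ring is a cyclic sequence of $K_j$ *segments*, and a segment consists of the following pieces in series:

1. if $j>1$, a *probe* through a fresh copy of $G_{j-1}$, as defined below;
2. a *station* of $3^J$ parallel gates of capacity $\rho_j$, indexed by the vectors $b\in\{1,2,3\}^J$;
3. a *limiter*, which is a gate of capacity $(1+\varepsilon/2)\rho_j$;
4. a *pipe*, which is a wide arc with transit time $1/K_j$.

All connections, including those between segments, are made by new wide arcs.

The ring of a clause $C$, together with the copies of $G_{j-1}$ that it probes, is the *part* of $C$ in $G_j$. A station gate of any level in this part, with index $b$, has as its *$j$-label* the $b_j$-th literal of $C$.

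A probe through $G_j$ first runs through all limiters in $G_j$, of all levels. Then, for each variable $x$ in turn, it offers two parallel *branches*. One runs through all station gates with $j$-label $x$, and the other through all station gates with $j$-label $\bar x$. Thus each gate of $G_j$ occurs exactly once in the probe.

Let $N_j$ be the number of gates in $G_j$, and set
$$\gamma_j:=\frac{\varepsilon\rho_j}{2N_j},\qquad K_1:=\lceil1/\varepsilon\rceil,\qquad K_{j+1}:=\Bigl\lceil\frac{4/\gamma_j+4}{\varepsilon}\Bigr\rceil .$$
For fixed $\varepsilon$, the size of $G_J$ is polynomial in that of $\Phi$.

Our instance is $G_J$ with one commodity for each segment of each ring. At level $j$ its demand is $(1+\varepsilon)\rho_j/K_j$. Its source is attached to the start of the segment by an arc of capacity 1. Its sink is attached to the end of the preceding segment by a wide arc. It has cost 0 on these two arcs and on the arcs of its ring, probes included, except for the connection from the preceding segment into its own. All its other costs are 1, and the budget is 0. So each commodity has to go once around its ring, and it can choose only among station gates and among branches.

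The capacity of the wide arcs is the total capacity of all gates and source arcs. Every wide arc is fed from gates and source arcs, each at a fixed distance in time. So a work-conserving flow has no queue at a wide arc.

### 4.2 Analysis of the Rings

**Lemma 4.1.** *If $\Phi$ is satisfiable, then $T_W\le1+2\varepsilon$.*

*Proof.* Fix a satisfying assignment. A station of level $j$ lies in one copy of $G_h$ for each $h\ge j$. Choose in it a gate whose $h$-label is true for all these $h$. This is possible because the entries of the index can be chosen independently. The flow of a ring uses the chosen gates of its own stations. In its probes it uses the branches of the false literals. Thus a chosen gate carries flow of its own ring only.

Consider a ring of level $j$. Write $K=K_j$ and $\lambda=(1+\varepsilon)/K$, and number its segments and commodities modulo $K$. Each source emits its flow at rate $(1+\varepsilon)\rho_j$ during $[0,1/K)$. For $n=0,\dots,K-1$, the chosen gate of segment $i$ passes commodity $i-n$ at rate $\rho_j$ during $[n\lambda,(n+1)\lambda)$.

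For $n\ge1$, this commodity comes from the preceding station and joins the queue at rate $\rho_j$ during $[n\lambda-\varepsilon/K,\,(n+1)\lambda-\varepsilon/K)$. These intervals are consecutive, and the first one begins at time $1/K$. So the gate serves its flow in the order of arrival and at full capacity. All flow has reached its sink by time $K\lambda+1/K\le1+2\varepsilon$.

It remains to check that no other queues form. A gate of level $j$ lies on one ring of each level $h>j$. These rings contribute a rate of at most $\sum_{h>j}2\rho_h\le\varepsilon\rho_j/2$. This fits through an unchosen station gate. Together with the rate $\rho_j$, it also fits through a limiter. ∎

**Lemma 4.2.** *Let $\Phi$ be unsatisfiable, and consider a work-conserving flow and a probed copy of $G_j$. Suppose that at time $\theta$ the part of every clause contains a gate with waiting time at least $\gamma$. Then flow that enters the probe at time $\theta$ does not leave it before time $\theta+\gamma$.*

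*Proof.* Select such a gate in each part. If one of them is a limiter, every route through the probe contains it. Otherwise, their $j$-labels pick one literal from each clause. As $\Phi$ is unsatisfiable, two of these literals are complementary. So again every route contains a selected gate $e$. The flow joins its queue at some time $\xi\ge\theta$ and passes it at time $\xi+w_e(\xi)\ge\theta+w_e(\theta)$. ∎

**Lemma 4.3.** *If $\Phi$ is unsatisfiable, then $T_W>2-\varepsilon$.*

*Proof.* Suppose that there is a work-conserving flow of cost 0 with time horizon $2-\varepsilon$. We decompose each commodity into infinitesimal particles by splitting it proportionally at the nodes and following the map $\theta\mapsto\theta+w_e(\theta)$ in the queues. We prove two statements by induction on $j$.

- $(\mathrm A_j)$ Every particle of a ring of level $j$ spends time at least $1+d_j$ on its ring.
- $(\mathrm B_j)$ At every time in $I_j:=(1-\varepsilon-d_j,\,1+d_j)$, every ring of level $j$ has a gate, possibly in one of its probes, with waiting time at least $\gamma_j$.

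Statement $(\mathrm A_1)$ holds because the pipes of a ring have total length 1. Note also that a particle which spends time $1+d$ on its ring enters it by time $1-\varepsilon-d$ and does not leave it before time $1+d$.

Assume $(\mathrm A_j)$. At every time in $I_j$, the entire demand $(1+\varepsilon)\rho_j$ of a ring is on that ring. Each pipe is fed by a limiter, so the pipes hold at most $(1+\varepsilon/2)\rho_j$ units in total. Hence at least $\varepsilon\rho_j/2$ units are in the queues of at most $N_j$ gates. All gates have capacity at most 1, and $(\mathrm B_j)$ follows.

Now assume $(\mathrm B_j)$ with $j<J$. Consider a particle of level $j+1$ that spends time $1+d$ on its ring, so that it waits for $d$ time units in total. Put $d':=\min\{d,d_j\}$. The particle is on its ring throughout the interval
$$I':=(1-\varepsilon-d',\,1+d')\subseteq I_j ,$$
whose length is therefore at most 2.

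By $(\mathrm B_j)$ and Lemma 4.2, each segment that the particle starts during $I'$ takes time at least $\gamma_j$. So it visits at most $2/\gamma_j+2$ pipes during $I'$. By the choice of $K_{j+1}$, it spends at most $\varepsilon/2$ time units in them. It waits during the rest of $I'$, and so $d\ge2d'+\varepsilon/2$. This rules out $d'=d$. Hence $d'=d_j$ and $d\ge d_{j+1}$, which is $(\mathrm A_{j+1})$.

Since $d_J\ge1$, statement $(\mathrm A_J)$ contradicts the time horizon. ∎

Lemmas 4.1 and 4.3 give a gap of $(2-\varepsilon)/(1+2\varepsilon)$. Together with Theorem 2.2(a), this determines the threshold.

**Theorem 4.4.** *Consider the quickest work-conserving multicommodity flow problem with bounded, commodity-dependent cost. For every $\varepsilon>0$, it can be approximated within $2+\varepsilon$ in polynomial time, and it is NP-hard to approximate within $2-\varepsilon$.*

For every formula $\Phi$, the instance has a FIFO flow with time horizon $(1+\varepsilon)^2$. Emit each commodity at rate $\rho_j$, split it evenly among the gates of each station, and hold it for $\varepsilon/K_j$ time units in the queue of each pipe. Then no gate has a queue. So, with costs, the ratio $T_W/T_F$ can be arbitrarily close to 2.

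## 5 FIFO Flows with Holding

In this section, queues may discharge below capacity. In Section 5.1 we use this freedom to beat the factor 2. In Section 5.2 we show that there is still no approximation scheme, unless P = NP.

### 5.1 An Approximation Algorithm

We first remove all waiting from a given flow, at the price of a moderate overload. We then slow down the whole network while the overload lasts. Since all flow on an arc is slowed down alike, no overtaking occurs.

Consider a flow over time with storage, decomposed into paths, and rescale time so that its time horizon is 1. Let $x_P$ be the total amount sent along path $P$, where paths of different commodities are kept apart. Let $s_P:=1-\tau(P)\ge0$ be the slack of $P$.

Fix $X\in[1/2,1]$. Define an auxiliary flow $g$ as the sum of two streams on each path $P$. Both have rate $x_P/(2X)$. The first enters $P$ during $[0,X)$ and the second during $[s_P,s_P+X)$. Neither stream waits. Thus $g$ meets all demands by time $1+X$ and has the original cost, but it may violate capacities.

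Let $\mu(\theta)$ denote the length of $(\theta-X,\theta]\cap[0,1]$.

**Lemma 5.1.** *At every time $\theta$, the flow $g$ reaches the head of arc $e$ at rate at most $u_e\,(1+\mu(\theta))/(2X)$.*

*Proof.* For a path $P$ through $e$, let $\ell_P$ be its transit time up to and including $e$. In the original flow, all $x_P$ units reach the head of $e$ during $[\ell_P,\ell_P+s_P]\subseteq[0,1]$. In particular, the paths through $e$ carry at most $u_e$ units in total.

Both streams of $P$ arrive at time $\theta$ only if $\ell_P$ and $\ell_P+s_P$ both lie in $(\theta-X,\theta]$. The original flow on such paths reaches the head of $e$ during $(\theta-X,\theta]\cap[0,1]$. So these paths carry at most $u_e\,\mu(\theta)$ units. Counting all paths once and these paths a second time proves the bound. ∎

**Lemma 5.2.** *Let $v$ be a bounded measurable function on $[0,1+X]$ with*
$$v(\theta)\ge\max\Bigl\{1,\frac{1+\mu(\theta)}{2X}\Bigr\}. \tag{7}$$
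*Then there is a FIFO flow of the original cost with time horizon $\int_0^{1+X}v$.*

*Proof.* Extend $v$ by the value 1 to the real line, and let $\varphi(\theta):=\int_0^\theta v$. Let $G_{e,i}(\theta)$ be the amount of commodity $i$ that has entered $e$ in $g$ by time $\theta$. Define
$$F^+_{e,i}\bigl(\varphi(\theta)\bigr):=G_{e,i}(\theta),\qquad\qquad F_{e,i}\bigl(\varphi(\theta+\tau_e)-\tau_e\bigr):=G_{e,i}(\theta).$$
Since $v\ge1$, we have $\varphi(\theta+\tau_e)-\tau_e\ge\varphi(\theta)$. Neither time depends on $i$, so (1) holds.

Flow that reaches a node at time $\theta$ in $g$ now reaches it at time $\varphi(\theta)$ and joins its next queue at once. This gives flow conservation and the time horizon $\varphi(1+X)$. Finally, flow passes $e$ at rate $g_e(\theta)/v(\theta+\tau_e)$, which is at most $u_e$ by Lemma 5.1. ∎

**Theorem 5.3.** *For multicommodity flows with bounded cost, $T_F\le(2\sqrt2-1)\,T^*$. A FIFO flow within the budget and with time horizon $(2\sqrt2-1+\varepsilon)\,T^*$ can be computed in time polynomial in the input size and $1/\varepsilon$. This flow need not be work-conserving.*

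*Proof.* The function $\mu$ equals $\theta$ on $[0,X]$, equals $X$ on $[X,1]$, and equals $1+X-\theta$ on $[1,1+X]$. So the right-hand side of (7) exceeds 1 by a trapezoid of height $(1-X)/(2X)$. Its plateau and each of its two ramps have width $1-X$. The integral of the right-hand side is therefore
$$1+X+\frac{(1-X)^2}{X}=2X+\frac1X-1 .$$
For $X=1/\sqrt2$, this equals $2\sqrt2-1$.

We apply Lemma 5.2 to the flow from Theorem 2.2(b). We use a rational $X$ within $\varepsilon$ of $1/\sqrt2$ and a rational step function $v$ with $O(1/\varepsilon)$ steps that exceeds the bound (7) by $O(\varepsilon)$. The resulting flow has piecewise constant rates with polynomially many breakpoints, and its time horizon is $(2\sqrt2-1+O(\varepsilon))\,T^*$. Rescaling $\varepsilon$ gives the second claim, and $\varepsilon\to0$ gives the first. ∎

The waiting in this solution can be replaced by slower travel. At time $\varphi(\theta)$, let all flow move at the fraction $1/v(\theta)$ of its free speed. For small $\varepsilon$, this fraction never drops below $0.82$.

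### 5.2 Hardness of Approximation

The lower bound rests on the fact that an arbitrarily small amount of urgent flow forbids a long queue on each arc that it uses. We reduce from vertex cover in hypergraphs.

**Theorem 5.4** (Dinur, Guruswami, Khot, and Regev [4]). *For every $\delta>0$, the following two cases are NP-hard to distinguish for a hypergraph with positive vertex weights $\omega_x$ summing to 1: some vertex cover has weight at most $\delta$, or every vertex cover has weight at least $1-\delta$.*

Fix a rational $r\in(0,1)$ and a small rational $\delta>0$. Given a hypergraph, we take an arc $E=(a,v)$ of capacity $1/r$ and, for each vertex $x$, an arc $W_x=(v,w_x)$ of capacity $\omega_x$. All further arcs are wide.

- The red commodity has demand $1-\delta$. An arc leads from its source to $a$, and an arc leads from each $w_x$ to its sink.
- The blue source is joined to $a$ by an arc with transit time $r$. An arc leads from $v$ to a blue sink $t_0$ with demand $(1-r)/r$.
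- For each hyperedge $H$ there is a further blue sink $t_H$. An arc with transit time $1-r$ leads to it from $w_x$ for each $x\in H$. These sinks have equal demands that sum to $\delta\min_x\omega_x$.

**Lemma 5.5.** *If some vertex cover has weight at most $\delta$, then $T_W\le1+\delta$. If every vertex cover has weight at least $1-\delta$, then*
$$T_F\ge1+\frac{r(1-r-3\delta)}{1+r}.$$

*Proof.* Let $U$ be a cover of weight at most $\delta$. Send the red flow through $E$ at a constant rate during $[0,r)$, and split it among the arcs $W_x$ with $x\notin U$ in proportion to their capacities. Each such arc receives at most $\omega_x$ units and has passed them by time 1.

During $[r,r+\delta)$, send the flow for each sink $t_H$ at a constant rate through $E$ and an arc $W_x$ with $x\in H\cap U$. It meets no queue. During $[r+\delta,1+\delta)$, send the flow for $t_0$ through $E$. This is a work-conserving flow with time horizon $1+\delta$.

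For the second claim, consider a FIFO flow with time horizon $1+Y$. We may assume that $0\le Y\le1$. Blue flow passes $E$ only after time $r$, and it amounts to at least $(1-r)/r$ units. This leaves room for at most $Y/r$ red units after time $r$. So at least $1-\delta-Y/r$ red units have joined the queues of the arcs $W_x$ by time $r$.

The vertices $x$ for which $W_x$ carries blue flow form a cover $U$. This blue flow joins the queue after time $r$ and passes $W_x$ by time $r+Y$. By Observation 2.1, the red flow that joined by time $r$ has passed by then as well. It thus amounts to at most $\omega_x(r+Y)$. The arcs $W_x$ with $x\notin U$ carry at most $\delta(1+Y)\le2\delta$ units in total. Hence
$$1-\delta-Y/r\le r+Y+2\delta,$$
which is the stated bound. ∎

The function $r(1-r)/(1+r)$ takes the value $3-2\sqrt2$ at $r=\sqrt2-1$. We let $r$ approach this point and $\delta$ approach zero. Since $T_F\le T_W$, the gap applies to both regimes.

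**Theorem 5.6.** *For every $\varepsilon>0$, it is NP-hard to approximate $T_F$, and also $T_W$, within a factor of $4-2\sqrt2-\varepsilon$. This holds in acyclic networks without costs and with two commodities, one of which has several sinks.*

## References

[1] V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36:231–245, 2003.

[2] M. Carey. Nonconvexity of the dynamic traffic assignment problem. *Transportation Research Part B*, 26:127–133, 1992.

[3] I. Daubechies and J. C. Lagarias. Two-scale difference equations II: Local regularity, infinite products of matrices and fractals. *SIAM Journal on Mathematical Analysis*, 23:1031–1079, 1992.

[4] I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34:1129–1146, 2005.

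[5] S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5:691–703, 1976.

[6] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007. We use the numbering of IBM Research Report RC22833, 2003.

[7] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.

[8] D. Gamarnik and D. Katz. On deciding stability of multiclass queueing networks under buffer priority scheduling policies. *Annals of Applied Probability*, 19:2008–2037, 2009.

[9] M. Groß and M. Skutella. A tight bound on the speed-up through storage for quickest multi-commodity flows. *Operations Research Letters*, 43:93–95, 2015.

[10] A. Hall, S. Hippler, and M. Skutella. Multicommodity flows over time: Efficient algorithms and complexity. *Theoretical Computer Science*, 379:387–404, 2007.

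[11] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25:36–62, 2000.

[12] A. Itai. Two-commodity flow. *Journal of the ACM*, 25:596–611, 1978.

[13] N. Kamiyama. Hardness of the bounded-cost dynamic flow problem in a fixed graph. arXiv:2612.05707, 2026.

[14] B. Klinz and G. J. Woeginger. Minimum-cost dynamic flows: The series-parallel case. *Networks*, 43:153–162, 2004.

[15] R. Koch and M. Skutella. Nash equilibria and the price of anarchy for flows over time. *Theory of Computing Systems*, 49:71–97, 2011.

[16] J. Long and W. Y. Szeto. Link-based system optimum dynamic traffic assignment problems in general networks. *Operations Research*, 67:167–182, 2019.

[17] D. K. Merchant and G. L. Nemhauser. A model and an algorithm for the dynamic traffic assignment problems. *Transportation Science*, 12:183–199, 1978.

[18] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, New York, 1971.

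[19] W. S. Vickrey. Congestion theory and transport investment. *American Economic Review*, 59:251–260, 1969.
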